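\documentclass{article}

\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\hat{\mathfrak{R}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fs}{f_{\mathrm{struct}}}
\newcommand{\hfs}{\hat f_{\mathrm{struct}}}

\title{A Short Consistency Proof for Deep Feature\\ Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep feature instrumental variable regression (DFIV) estimates a causal relationship by two nested least squares regressions with learned features. Xu et al.\ bounded its error by the empirical Rademacher complexities of the two stages, using a separate generalization lemma for each stage and six invocations of a uniform deviation bound. We give a one-page proof whose only imported result is McDiarmid's inequality. In place of estimates for individual risks, it uses one principle for both stages: a predictor that wins a comparison on the sample cannot lose it by much in the population. The assumptions and constants are unchanged, and the failure probability drops from $6\delta$ to $\delta$.
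\end{abstract}

\section{Introduction}\label{sec:intro}

Regressing an {\it outcome} on a {\it treatment} describes how the two vary together, which need not be how the outcome responds to an intervention. For instance, if sicker patients receive larger doses of a drug, then a helpful drug can look harmful. {\it Instrumental variable} (IV) regression removes this bias with the help of a third variable, which shifts the treatment but has no other link to the outcome. The standard estimator is {\it two-stage least squares}: features of the treatment are predicted from the instrument, and the outcome is then regressed on these predictions.

The features may come from a fixed basis \citep{newey} or from a kernel \citep{singh}. In {\it deep feature instrumental variable regression} (DFIV), \citet{xu} learn them with neural networks, so that the target of stage 1 is itself selected in stage 2. Their main theorem \citep[Appendix B]{xu} bounds the error of this estimator. Its proof moves each risk separately between the sample and the population, by a two-sided variant of the Rademacher generalization bound \citep[Theorem 3.3]{mohri}. This gives a lemma for stage 1, then a lemma for stage 2 that invokes the first, and finally the theorem, which invokes both.

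Later work has widened the scope of the analysis. Rademacher bounds for two-stage proxy methods allow for misspecification \citep{dfpv} and for approximate minimization \citep{bozkurt}. \citet{kim} obtain minimax rates for DFIV over Besov spaces, with further assumptions and a substantially longer argument, and \citet{elkhoury} give stationarity guarantees for bilevel least squares with overparameterized networks. These works prove different statements, and we know of no simpler proof of the original theorem than the one that accompanies it.

In this paper, we shorten that proof by working directly with {\it comparisons} between two predictors. A single application of McDiarmid's inequality transfers all comparisons in a class from the sample to the population. Each stage of DFIV is such a comparison, so each takes one line. The individual tools are classical. Bounding an excess risk by a supremum over pairs of losses is standard in risk minimization \citep{kolt06}, as is symmetrization \citep{gine}. Empirical Rademacher penalties are due to \citet{kolt01} and \citet{bbl}, and from the latter we take the idea of concentrating the deviation and its penalty as one random variable. The orthogonal decomposition of the squared loss, the choice of competitors, and the closing triangle inequality are as in \citet{xu}. Our contribution is the shorter route through these tools.

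Section~\ref{sec:prelim} sets up the model and the estimator. Section~\ref{sec:consistency} contains the entire proof. Appendix~\ref{app:relation} matches our statement to the original one and lists the steps that have been removed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setting}

The treatment $X\in\mathcal{X}$, outcome $Y\in\mathcal{Y}\subset\R$ and instrument $Z\in\mathcal{Z}$ satisfy
\[
Y=\fs(X)+\varepsilon,\qquad \E[\varepsilon\mid Z]=0,
\]
and the target is the {\it structural function} $\fs$. For a scalar or vector-valued function $f$, let $(Tf)(z)=\E[f(X)\mid Z=z]$. The model then gives
\begin{equation}\label{eq:moment}
\E[Y\mid Z]=(T\fs)(Z).
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{P(X)}$ and $\|\cdot\|_{P(Z)}$ for the $L_2$-norms under the laws of $X$ and $Z$.

\subsection{Operator View of DFIV}

Let $\cH_\psi$ be a class of feature maps $\psi:\mathcal{X}\to\R^{d_1}$, and let $\cG$ be a class of stage 1 predictors $g:\mathcal{Z}\to\R^{d_1}$. In DFIV both are given by neural networks, but their form plays no role here. For a constant $M>0$, the candidate structural functions are
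\[
\cF=\{u^\top\psi \mid \psi\in\cH_\psi,\ \|u\|\le M\}.
\]

The data consist of an i.i.d.\ sample $S_1=\{(x_i,z_i)\}_{i=1}^m$ of $(X,Z)$ and an i.i.d.\ sample $S_2=\{(\tilde y_i,\tilde z_i)\}_{i=1}^n$ of $(Y,Z)$. The two samples may depend on each other. Stage 1 assigns a predictor $\hat T\psi$ to every $\psi\in\cH_\psi$, and stage 2 selects the weights and the features:
\begin{align}
\hat T\psi&\in\argmin_{g\in\cG}\ \frac1m\sum_{i=1}^m\|\psi(x_i)-g(z_i)\|^2,\label{eq:stage1}\\
(\hat u,\hat\psi)&\in\argmin_{\|u\|\le M,\ \psi\in\cH_\psi}\ \frac1n\sum_{i=1}^n\big(\tilde y_i-u^\top(\hat T\psi)(\tilde z_i)\big)^2.\label{eq:stage2}
\end{align}
The estimate is $\hfs=\hat u^\top\hat\psi$. As in the theorem of \citet{xu}, there is no ridge penalty and the minima are taken to be attained. Ties may be broken arbitrarily. The losses of the two stages form the classes
\begin{align*}
\cH_1&=\{(x,z)\mapsto\|\psi(x)-g(z)\|^2 \mid \psi\in\cH_\psi,\ g\in\cG\},\\
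\cH_2&=\{(y,z)\mapsto(y-u^\top g(z))^2 \mid \|u\|\le M,\ g\in\cG\}.
\end{align*}

\section{Consistency of DFIV}\label{sec:consistency}

We first show that comparisons generalize (Lemma~\ref{lem:compare}), and then read off the error bound (Theorem~\ref{thm:main}). We follow the usual convention that all functions, and the suprema below, are measurable.

\subsection{Generalization Error for Comparisons}

For an i.i.d.\ sample $S=(s_1,\dots,s_N)$ from a law $P$, write $Ph=\int h\,\mathrm{d}P$ and $P_Sh=\frac1N\sum_{i=1}^N h(s_i)$. The empirical Rademacher complexity of a class $\cH$ is
\[
\Rad_S(\cH)=\E_\sigma\sup_{h\in\cH}\frac1N\sum_{i=1}^N\sigma_ih(s_i),
\]
where the $\sigma_i$ are independent uniform signs. We import one result.

\begin{prop}[\citealp{mcdiarmid}]\label{prop:mcd}
Let $\Phi$ be a real function of $N$ independent random variables that changes by at most $c$ when any one of them is replaced. For $\delta\in(0,1)$, we have $\Phi\le\E\Phi+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
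\end{prop}

\begin{lem}\label{lem:compare}
Let the functions in $\cH$ take values in $[0,B]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $h,k\in\cH$,
\[
P_Sh\le P_Sk\quad\Longrightarrow\quad Ph\le Pk+4\Rad_S(\cH)+6B\sqrt{\frac{\log(1/\delta)}{2N}}.
\]
\end{lem}

\begin{proof}
Let $D(S)=\sup_{h,k\in\cH}(P-P_S)(h-k)$, so that $P_Sh\le P_Sk$ implies $Ph\le Pk+D(S)$. Take an independent copy $S'$ of $S$. By Jensen's inequality, $\E D(S)\le\E\sup_{h,k}(P_{S'}-P_S)(h-k)$. Exchanging $s_i$ and $s_i'$ whenever $\sigma_i=-1$ preserves the law of $(S,S')$, so
\[
\E D(S)\le\E\sup_{h,k\in\cH}\frac1N\sum_{i=1}^N\sigma_i\big(h(s_i')-k(s_i')-h(s_i)+k(s_i)\big)\le4\,\E\Rad_S(\cH),
\]
where the last step maximizes the four sums separately. Thus $\Phi=D(S)-4\Rad_S(\cH)$ has $\E\Phi\le0$. Replacing one $s_i$ changes $D(S)$ by at most $2B/N$ and $\Rad_S(\cH)$ by at most $B/N$. Proposition~\ref{prop:mcd} with $c=6B/N$ gives the claim.
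\end{proof}

\subsection{Consistency Proof}

We work under the conditions of \citet{xu}.

\begin{assum}\label{assum:main}
The model is bounded and well specified:
\begin{enumerate}
\item $\mathcal{Y}\subset[-M,M]$, and $\|\psi(x)\|\le1$ and $\|g(z)\|\le1$ for all $\psi\in\cH_\psi$, $g\in\cG$, $x\in\mathcal{X}$, $z\in\mathcal{Z}$.
\item For every $\psi\in\cH_\psi$, some version of $T\psi$ lies in $\cG$. We always use such a version.
\item $\fs=u_*^\top\psi_*$ for some $\psi_*\in\cH_\psi$ and $\|u_*\|\le M$.
\end{enumerate}
\end{assum}

To pass from the instrument to the treatment, they use a measure of ill-posedness in the spirit of \citet{blundell},
\[
\tau=\sup_{f\in\cF,\ f\ne\fs}\frac{\|\fs-f\|_{P(X)}}{\|T\fs-Tf\|_{P(Z)}},
\]
in which functions that agree almost surely are identified. Like them, we take $\tau$ to be finite.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{assum:main} holds. For $\delta\in(0,1)$, set
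\[
\eta_1=4\Rad_{S_1}(\cH_1)+24\sqrt{\frac{\log(2/\delta)}{2m}},\qquad
\eta_2=4\Rad_{S_2}(\cH_2)+24M^2\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
Then, with probability at least $1-\delta$,
\[
\|\fs-\hfs\|_{P(X)}\le\tau\Big(M\sqrt{\eta_1}+\sqrt{M^2\eta_1+\eta_2}\Big)\le2\tau M\sqrt{\eta_1}+\tau\sqrt{\eta_2}.
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:compare} at level $\delta/2$ to $\cH_1$ with $B=4$, and to $\cH_2$ with $B=4M^2$. With probability at least $1-\delta$ both conclusions hold, with slack $\eta_1$ and $\eta_2$ respectively. Fix such samples; the fitted functions are now nonrandom.

For a bounded response $W$ with $w(Z)=\E[W\mid Z]$, and any bounded predictor $a$,
\[
\E\|W-a(Z)\|^2=\E\|W-w(Z)\|^2+\|a-w\|_{P(Z)}^2,
\]
since the cross term has conditional mean zero. The first term on the right does not depend on $a$. In stage $j$, the lemma therefore says that if $a$ fits the sample at least as well as $b$, then $\|a-w\|_{P(Z)}^2\le\|b-w\|_{P(Z)}^2+\eta_j$.

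By \eqref{eq:stage1}, $\hat T\psi$ fits the response $\psi(X)$ at least as well as its conditional mean $T\psi\in\cG$. By \eqref{eq:stage2}, $\hat u^\top\hat T\hat\psi$ fits the response $Y$ at least as well as $u_*^\top\hat T\psi_*$, and by \eqref{eq:moment} the conditional mean of $Y$ is $T\fs=u_*^\top T\psi_*$. Hence
\begin{align}
\|\hat T\psi-T\psi\|_{P(Z)}^2&\le\eta_1\qquad\text{for all }\psi\in\cH_\psi,\label{eq:one}\\
\|\hat u^\top\hat T\hat\psi-T\fs\|_{P(Z)}^2&\le\|u_*^\top(\hat T\psi_*-T\psi_*)\|_{P(Z)}^2+\eta_2\le M^2\eta_1+\eta_2,\label{eq:two}
\end{align}
where the last step uses \eqref{eq:one} and $\|u_*\|\le M$. Since $T\hfs=\hat u^\top T\hat\psi$ and $\|\hat u\|\le M$, we obtain
\begin{align}
\|T\hfs-T\fs\|_{P(Z)}
&\le\|\hat u^\top(T\hat\psi-\hat T\hat\psi)\|_{P(Z)}+\|\hat u^\top\hat T\hat\psi-T\fs\|_{P(Z)}\nonumber\\
&\le M\sqrt{\eta_1}+\sqrt{M^2\eta_1+\eta_2}.\label{eq:projected}
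\end{align}
The definition of $\tau$ and the subadditivity of the square root finish the proof.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $\Rad_{S_1}(\cH_1)$ and $\Rad_{S_2}(\cH_2)$ tend to zero in probability as $m,n\to\infty$. Then so does $\|\fs-\hfs\|_{P(X)}$.
\end{corollary}

\begin{proof}
For fixed $\delta$, both $\eta_1$ and $\eta_2$ tend to zero in probability. So $\limsup\Pr(\|\fs-\hfs\|_{P(X)}>t)\le\delta$ for every $t>0$, and $\delta$ is arbitrary.
\end{proof}

\section{Conclusion}

We have derived the consistency theorem for DFIV from one comparison lemma, used once on each sample. Because the lemma covers all pairs of losses at once, neither the learned features nor the data-dependent competitor in stage 2 needs separate treatment. Like the original theorem, the result concerns global empirical minimizers. It does not assert that alternating gradient training finds them.

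\appendix

\section{Relation to the Original Theorem}\label{app:relation}

\paragraph{Statement}
\citet{xu} prove the bound $2\tau M\sqrt{\eta_1}+\tau\sqrt{\eta_2}$ with probability at least $1-6\delta$. Theorem~\ref{thm:main} contains this, and three conventions deserve mention. First, their displayed definition of $\Rad_S$ omits the factor $1/N$. We use the standard normalization, which gives the stronger statement because $\Rad_S\ge0$. Second, they list $\|u\|\le M$ as an assumption, whereas we build it into $\cF$ and \eqref{eq:stage2}. Defining $\tau$ over unrestricted weights can only enlarge the bound. Third, finiteness of $\tau$ is a condition in both papers, since injectivity of $T$ does not imply it in general. The projected bound \eqref{eq:projected} holds without it.

\paragraph{Proof}
The original argument imports the Rademacher generalization bound in both directions. The standard proof of each direction uses symmetrization and two applications of McDiarmid's inequality, one for the deviation and one for the empirical complexity. The stage 1 lemma invokes this bound twice, the stage 2 lemma invokes it twice more and calls the stage 1 lemma, and the theorem calls both lemmas. This accounts for the factor in $6\delta$. Here the two directions and the empirical complexity are all carried by the single variable $\Phi$. Lemma~\ref{lem:compare} thus replaces the imported bound, the two stage lemmas reduce to the lines \eqref{eq:one} and \eqref{eq:two}, and McDiarmid's inequality is applied twice in all.

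\end{document}
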